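# An Arcsine Law for Functional Spherical Autocorrelation: Recovering the Autocovariance of a Functional Time Series from Its Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spherical autocorrelation measures serial dependence in a functional time series using only the directions of the centred curves. We determine how it relates to the ordinary autocovariance when the curves come from a stationary Gaussian series multiplied by arbitrary positive scales. The relation is an operator version of the arcsine law. We prove that it is the gradient of a strongly convex function, with modulus at least $1/3$ for every covariance operator, so that it can be inverted by convex minimization. The resulting autocovariance estimator needs no moments, and has error of order $n^{-1/2}+\epsilon$ when a fraction $\epsilon$ of the curves is corrupted. For uncorrupted data it estimates a functional autoregression at the minimax rate. When the covariance has infinite rank, a two-stage version is asymptotically equivalent to the normalized sample autocovariance of the unobserved Gaussian series.

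## 1 Introduction

Daily electricity price profiles and intraday return curves are familiar examples of functional time series; see Bosq (2000) and Kokoszka and Reimherr (2017) for book-length accounts. Most methods for such data, from correlograms to autoregressive forecasts, start from the autocovariance operators $C_h$. Their sample versions are unreliable when the curves are heavy tailed, and a single outlying curve can move them arbitrarily far.

The functional autocorrelation function (fACF) of Mestre et al. (2021), $\|C_h\|_2/\operatorname{tr}C_0$, inherits this weakness. As a robust alternative, Yeh, Rice and Dubin (2023) introduced the *spherical autocorrelation*

$$\rho_h=\mathbb E\langle S(X_0-\mu),S(X_h-\mu)\rangle,\qquad S(x)=x/\|x\|,$$

where $\mu$ is the spatial median. They proved that its sample version is consistent, and asymptotically normal under strong white noise. Their results do not say what a nonzero spherical autocorrelation implies about $C_h$, which one must know in order to fit a model after white noise is rejected. For a scalar Gaussian series the answer is the arcsine law, $\rho_h=(2/\pi)\arcsin(C_h/C_0)$, of Sheppard (1899) and Van Vleck and Middleton (1966).

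We give the answer for curves, allowing each Gaussian curve to be multiplied by an arbitrary positive scale. The number $\rho_h$ is not enough, and can even differ in sign from $\operatorname{tr}C_h$. However, it is the trace of an operator $\Gamma_h$, and we prove that $(\Gamma_0,\Gamma_h)$ determines $(C_0,C_h)$ up to a common factor. For a given $C_0$ of trace one, the inverse map $\Gamma_h\mapsto C_h$ is Lipschitz with constant at most $3$, whatever the dimension, the eigenvalues or the strength of dependence. Applying the inverse to sample quantities gives robust estimators of $C_h$ itself.

The main difficulty is that $C_h$ need not be self-adjoint or commute with $C_0$, so the problem does not reduce to one about eigenvalues. We use the fact that the autocovariance of the *directions* is the gradient, with respect to $C_h$, of the autocovariance of the Gaussian *lengths*, and we show that the latter is strongly convex. A second difficulty is that forecasting divides by small eigenvalues of $C_0$. We therefore prove stability in a whole family of weighted norms, with a single constant.

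The closest earlier work concerns lag zero. Gervini (2008) and Boente, Rodriguez and Sued (2019) studied $\Gamma_0$ for functional data. Dürre, Tyler and Vogel (2016) found its integral representation in finite dimension, and proved there that it determines the shape matrix. At nonzero lags, Ilmonen et al. (2015) used sign autocovariance matrices for source separation. The Gaussian relation in the isotropic case, where $C_0$ and $C_h$ are multiples of the identity, appears in Briët, de Oliveira Filho and Vallentin (2014). López-Oriona, Sun and Shang (2026) give another moment-free dependence measure for curves, aimed at testing.

Some of our tools are also known. Our integral formula comes from a standard Laplace transform device, which Yang et al. (2019) apply to normalized Gaussian vectors. In finite dimension the gradient identity is an instance of Price's theorem (Price, 1958; Voigtlaender, 2021), and a related positivity property of convex functions of Gaussian vectors is due to Hu (1997). To our knowledge the strong convexity, and the resulting inversion at nonzero lags, are new even for matrices.

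Section 2 states the arcsine law and the properties of the estimator. Section 3 covers computation and examples, Section 4 gives two applications, and Section 5 concludes. Proofs are in the Appendix.

## 2 Problem statement and methodology

Let $\mathbb H$ be a real separable Hilbert space, such as $L^2[0,1]$, and let $(x\otimes y)v=\langle y,v\rangle x$. The operator, Hilbert–Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. Inner products of operators are Hilbert–Schmidt inner products. We write $\mathcal P$ for the nonnegative operators of trace one, and let $S(0)$ be a fixed unit vector.

We consider the model

$$X_i=\mu+\sigma_iZ_i,\qquad \sigma_i>0, \tag{1}$$

where $\{Z_i\}$ is a centred stationary Gaussian series with $\mathbb E\|Z_0\|^2=1$. The scales $\sigma_i$ may be dependent and nonstationary, and need have no moments. Every elliptical law of infinite rank is a marginal law of this form (Boente, Salibián Barrera and Tyler, 2014). Since $\mathbb ES(X_i-\mu)=0$, the centre $\mu$ is a spatial median.

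Our targets are $C_0$ and $C_h$ for a fixed $h\ge1$, where $C_k=\mathbb E[Z_k\otimes Z_0]$. The eigenvalues of $C_0\in\mathcal P$ are $\lambda_1\ge\lambda_2\ge\cdots$, with eigenvectors $e_j$.

### 2.1 The arcsine law

**Definition 1.** The *spherical autocovariance operator* at lag $k$ is

$$\Gamma_k=\mathbb E[S(X_k-\mu)\otimes S(X_0-\mu)].$$

It does not depend on the scales, and $\rho_k=\operatorname{tr}\Gamma_k$.

For $A\in\mathcal P$ and $s>0$, put $w_A(s)=\det(I+sA)^{-1/2}$ and $P_s=(I+sA)^{-1/2}$, and define

$$\mathcal G(A)=\frac12\int_0^\infty w_A(s)AP_s^2\,ds,\qquad M_A=\int_0^\infty w_A(s)P_s^2\,\frac{ds}{\sqrt{2\pi s}}.$$

For $T\in[1,\infty]$, let $\mathcal D_T(A)$ be the closed convex set of Hilbert–Schmidt operators $C$ with

$$\Sigma(A,C):=\begin{pmatrix}A&C\\C^*&A\end{pmatrix}\succeq-\frac{I}{2T}.$$

Thus $\mathcal D_\infty(A)$ consists of all cross-covariances of Gaussian pairs with marginal covariance $A$. With $Q=\sqrt{st}\,P_sCP_t$ and $\phi(Q)=\det(I-Q^*Q)^{-1/2}$, define on $\mathcal D_T(A)$

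$$\Psi_T(A,C)=\frac1{2\pi}\int_0^T\!\!\int_0^T w_A(s)w_A(t)\{\phi(Q)-1\}\frac{ds\,dt}{(st)^{3/2}}, \tag{2}$$

$$\mathcal A_T(A,C)=\frac1{2\pi}\int_0^T\!\!\int_0^T w_A(s)w_A(t)\,\phi(Q)\,P_sQ(I-Q^*Q)^{-1}P_t\,\frac{ds\,dt}{st}. \tag{3}$$

**Theorem 1.** *Under (1), the following hold.*

*(i) $\Gamma_0=\mathcal G(C_0)$, $\Gamma_h=\mathcal A_\infty(C_0,C_h)$, and $\operatorname{Cov}(\|Z_0\|,\|Z_h\|)=\Psi_\infty(C_0,C_h)$.*

*(ii) Let $A\in\mathcal P$, and let $m_A$ be the smallest eigenvalue of $M_A$. Then $m_A^2\ge1/3$, and for all $C,C'\in\mathcal D_\infty(A)$,*

$$\langle\mathcal A_\infty(A,C)-\mathcal A_\infty(A,C'),\,C-C'\rangle\ge m_A^2\|C-C'\|_2^2. \tag{4}$$

*For every $A$, the constant $m_A^2$ is the best possible.*

*(iii) $C_0$ is the only solution of $\mathcal G(A)=\Gamma_0$ in $\mathcal P$, and $C_h$ is the only minimizer of $\Psi_\infty(C_0,C)-\langle\Gamma_h,C\rangle$ over $\mathcal D_\infty(C_0)$.*

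By (4), two series with the same $C_0$ satisfy $\|C_h-C_h'\|_2\le3\|\Gamma_h-\Gamma_h'\|_2$. Taking $C'=0$ in (4) gives $\langle\Gamma_h,C_h\rangle\ge\|C_h\|_2^2/3$. This is a precise sense in which projection onto the sphere preserves the direction of serial dependence. In particular, $\Gamma_h=0$ exactly when $Z_0$ and $Z_h$ are independent.

### 2.2 Inference for $C_h$ assuming $\mu$ is known

An estimate of $\Gamma_h$ need not lie in the range of $\mathcal A_\infty$, and the true $C_h$ need not be compatible with an estimate of $C_0$. A finite cutoff $T$ deals with both problems.

**Definition 2.** Given finite rank operators $G_0\in\mathcal P$ and $G_h$, and $1\le T<\infty$, the *arcsine estimator* is

$$\hat C_0=\mathcal G^{-1}(G_0),\qquad \hat C_h=\underset{C\in\mathcal D_T(\hat C_0)}{\arg\min}\ \{\Psi_T(\hat C_0,C)-\langle G_h,C\rangle\}.$$

Appendix A.1 shows that both exist and are unique.

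Call a bounded operator $\Omega\succeq I$ a *weight* if $\operatorname{tr}(\Omega C_0\Omega)\le3$, and write $\|B\|_\Omega=\|\Omega B\Omega\|_2$. The identity is a weight, and a weight may be very large in directions of small variance.

**Assumption 1.** $\gamma:=\sum_{j\ge5}\lambda_j>0$.

**Theorem 2.** *Under Assumption 1 there is a constant $K_\gamma$, depending only on $\gamma$, with the following property. Let $\Omega$ be any weight, and put $\delta=\|G_0-\Gamma_0\|_\Omega+\|G_h-\Gamma_h\|_\Omega$. If $T\ge K_\gamma$ and $T\delta\le1/K_\gamma$, then*

$$\|\hat C_0-C_0\|_\Omega+\|\hat C_h-C_h\|_\Omega\le K_\gamma(\delta+T^{-3/2}).$$

This result is deterministic. We apply it to

$$G_k=\frac1n\sum_{i=1}^{n-k}S(X_{i+k}-\mu)\otimes S(X_i-\mu),\qquad k\in\{0,h\}. \tag{5}$$

Let $r(k)$ be the largest correlation between a square integrable function of $\{Z_i:i\le0\}$ and one of $\{Z_i:i\ge k\}$.

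**Assumption 2.** $\tau:=\sum_{k\ge1}r(k)<\infty$.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold, and use (5) with $T=n^{2/5}$. Let $V,W$ be deterministic bounded operators, possibly depending on $n$, with $VC_0\neq0$ and $WC_0\ne0$. Then for $k\in\{0,h\}$,*

$$\|V(\hat C_k-C_k)W^*\|_2^2=O_P\!\left(\frac{\mathbb E\|VZ_0\|^2\;\mathbb E\|WZ_0\|^2}{n}\right). \tag{6}$$

For comparison, let $\bar C_k=n^{-1}\sum_{i\le n-k}Z_{i+k}\otimes Z_i$ be the infeasible sample autocovariance. Under white noise, $\mathbb E\|V\bar C_hW^*\|_2^2$ equals the ratio in (6) times $1-h/n$. The scales are unrestricted in Corollary 1, and may depend on $\{Z_i\}$.

### 2.3 Inference for $C_h$ assuming $\mu$ is unknown

We now replace $\mu$ in (5) by a sample spatial median $\hat\mu$, that is, a minimizer of the sum of distances to the observed curves.

**Assumption 3.** $\{\sigma_i\}$ is independent of $\{Z_i\}$.

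**Assumption 4.** $\big(n^{-1}\sum_{i\le n}\sigma_i^{-3}\big)\big/\big(n^{-1}\sum_{i\le n}\sigma_i^{-1}\big)^3=O_P(1)$.

Assumption 4 holds for stationary ergodic scales with $\mathbb E\sigma_0^{-3}<\infty$. This allows Cauchy curves, for example.

**Theorem 3.** *Suppose Assumptions 1–3 hold.*

*(i) Let up to $\epsilon n$ of the curves be replaced by arbitrary ones, in a way that may depend on the whole sample. Put $\zeta=n^{-1/2}+\epsilon$ and $T=\zeta^{-4/5}$. For each $\alpha>0$ there is $K=K(\alpha,\gamma,\tau,h)$ such that, if $\zeta\le1/K$, then with probability at least $1-\alpha$,*

$$\|\hat C_0-C_0\|_2+\|\hat C_h-C_h\|_2\le K\zeta .$$

*(ii) If $\epsilon=0$, $T=n^{2/5}$ and Assumption 4 holds, then (6) remains true.*

Part (i) requires neither moments nor inverse moments of the scales. Its proof controls the estimated directions directly, without showing that $\hat\mu$ is consistent.

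## 3 Implementation and examples

Both estimators act on the span of the centred curves, so they can be computed with matrices of order at most $n$. The operator $\hat C_0$ has the eigenvectors of $G_0$, and its eigenvalues solve the minimization problem in Lemma 1. The objective defining $\hat C_h$ is smooth and strongly convex with modulus at least $1/4$. Its gradient $\mathcal A_T(\hat C_0,C)-G_h$ requires only a two-dimensional integral.

**Example 1.** Let $\mathbb H=\mathbb R$ and $C_h=c$. Substituting $u^2=s/(1+s)$ and $v^2=t/(1+t)$ in (3) gives

$$\Gamma_h=\frac2\pi\int_0^1\!\!\int_0^1\frac{c\,du\,dv}{(1-c^2u^2v^2)^{3/2}}=\frac2\pi\arcsin c .$$

Here $m_A^2=2/\pi$.

**Example 2.** Suppose $\lambda_1>\lambda_2>0$, as for Brownian motion. The eigenvalues of $M_{C_0}$ at $e_1$ and $e_2$ then satisfy $m_1<m_2$. Choose $c\in(m_1^2/m_2^2,1)$. For small $u>0$, independent moving average score series produce $C_1=u(e_1\otimes e_1-c\,e_2\otimes e_2)$. By (S4) below,

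$$\operatorname{tr}C_1=u(1-c)>0,\qquad \rho_1=u(m_1^2-cm_2^2)+o(u)<0 .$$

The sign of $\rho_1$ therefore need not be that of $\mathbb E\langle Z_0,Z_1\rangle$.

## 4 Applications

In this section Assumptions 1–4 hold, $\mu$ is estimated, no curve is corrupted, and $T=n^{2/5}$.

### 4.1 Functional autoregression

Suppose $C_1=\Phi C_0$, as in the FAR(1) model $Z_i=\Phi Z_{i-1}+\varepsilon_i$. The loss $\|(\hat\Phi-\Phi)C_0^{1/2}\|_2^2$ is the excess mean squared error of using $\hat\Phi$ to predict an independent copy of $\{Z_i\}$. For $\beta>1$ and $0<a\le1/2$, put

$$\theta=n^{-\beta/\{1+\beta(1+2a)\}},\qquad \hat\Phi=\hat C_1(\hat C_0+\theta I)^{-1}.$$

**Theorem 4.** *(i) If $\lambda_j=O(j^{-\beta})$ and $\Phi=BC_0^a$ with $\|B\|_2<\infty$, then the loss of $\hat\Phi$ is $O_P(\theta^{1+2a})$.*

*(ii) Fix $C_0$ with $\lambda_j\asymp j^{-\beta}$. There is $c>0$ such that the following holds for large $n$. For every estimator computed from $Z_1,\dots,Z_n$ themselves, there is a Gaussian FAR(1) series as in (i), with this $C_0$, $\|B\|_2\le1$ and $\tau\le1$, under which the loss exceeds $c\,\theta^{1+2a}$ with probability at least $1/2$.*

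Once (6) is available, the upper bound follows the usual analysis of ridge regression (Caponnetto and De Vito, 2007). See Mas and Roche (2026) for minimax prediction when the autoregression is observed directly. Theorem 4 shows that the unknown scales do not slow the optimal rate.

### 4.2 Estimation without loss of efficiency

For scalar white noise, inverting the arcsine law multiplies the asymptotic variance of the sample autocorrelation by $\pi^2/4$. For curves this loss can be removed, by stretching the directions of small variance before projecting onto the sphere.

Take any $\theta\to0$ with $\theta\sqrt n\to\infty$, and put $\hat L=(\hat C_0+\theta I)^{-1/2}$. Let $\hat C^L_0,\hat C_h^L$ be the arcsine estimator computed from the directions $S(\hat L(X_i-\hat\mu))$, and set

$$\check C_k=\frac{\hat L^{-1}\hat C_k^L\hat L^{-1}}{\operatorname{tr}(\hat L^{-1}\hat C_0^L\hat L^{-1})}.$$

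**Theorem 5.** *If $C_0$ has infinite rank, then for $k\in\{0,h\}$ both the Hilbert–Schmidt norm and the trace of*

$$\sqrt n\,\big(\check C_k-\bar C_k/\operatorname{tr}\bar C_0\big)$$

*tend to zero in probability.*

No rate of decay of the eigenvalues is assumed. In particular, $\|\check C_h\|_2$ is within $o_P(n^{-1/2})$ of the sample fACF of the unobserved Gaussian series, and $\operatorname{tr}\check C_h$ is as close to the signed coefficient $\operatorname{tr}\bar C_h/\operatorname{tr}\bar C_0$.

The stretching step is modelled on Tyler's (1987) estimator and its regularized versions (Chen, Wiesel and Hero, 2011). For independent vectors at lag zero, the good behaviour of spatial signs in growing dimension was observed by Dürre, Fried and Vogel (2017) and analysed by Elmerraji, Spall and Díaz (2026). Here the arcsine law removes the bias, so the effective dimension may grow arbitrarily slowly.

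## 5 Conclusion

In model (1), the spherical autocovariance operators determine the ordinary ones through a well-conditioned convex problem. Directions can therefore be used to fit second-order models as well as to test for white noise. For curves of infinite rank, using them entails no first-order loss.

The inversion relies on the latent series being Gaussian and on the curves being fully observed. The guarantee against corrupted curves is proved for $\hat C_h$ only, and not for $\hat\Phi$ or $\check C_h$. As with the scalar arcsine correction, the estimated sequence need not be nonnegative definite. We have not studied finite-sample behaviour by simulation.

## Appendix: Technical details and proofs

We take $\mu=0$ and write $S_i=S(Z_i)$. The letters $K$ and $c$ denote positive constants whose values can vary.

Let $\Sigma$ be self-adjoint and trace class, and let $\Theta$ be positive and invertible, with $I+\Theta^{1/2}\Sigma\Theta^{1/2}\succeq I/2$. Put

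$$q=\|\Theta\|,\qquad w=\det(I+\Theta\Sigma)^{-1/2},\qquad \Sigma_\Theta=\Sigma(I+\Theta\Sigma)^{-1},\qquad F(\Sigma)=w\Sigma_\Theta .$$

This notation is used in two settings.

- *Lag zero:* $\Sigma=A$, $\Theta=sI$, $d\nu=ds/2$, and $[B]=B$.
- *Lag $h$:* $\Sigma=\Sigma(A,C)$, $\Theta=\operatorname{diag}(sI,tI)$, $d\nu=ds\,dt/(2\pi\sqrt{st})$, and $[B]$ is the upper right block of $B$. A weight acts as $\operatorname{diag}(\Omega,\Omega)$.

In both settings the image of $\nu$ under $q$ is a multiple of Lebesgue measure on $(0,\infty)$, and $\int e^{-\operatorname{tr}(\Theta\Sigma)/2}d\nu=1$.

### A.1 Proof of Theorem 1

**Lemma 1.** *For $A,A'\in\mathcal P$ we have $\|A-A'\|_2\le5\|\mathcal G(A)-\mathcal G(A')\|_2$. Every finite rank $G\in\mathcal P$ equals $\mathcal G(A)$ for some $A\in\mathcal P$ with the same range and eigenvectors.*

*Proof.* Let $E=A-A'$, so that $\operatorname{tr}E=0$. At a point $B$ between $A'$ and $A$, with $P_s=(I+sB)^{-1/2}$, the derivative of $w_B(s)\langle BP_s^2,E\rangle$ in direction $E$ is

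$$w_B(s)\Big\{\|P_sEP_s\|_2^2+\tfrac{s^2}2\langle BP_s^2,E\rangle^2\Big\}\ge e^{-5s/2}\|E\|_2^2 .$$

We used $w_B(s)\ge e^{-s/2}$ and $P_s^2\succeq e^{-s}I$. Integrating along the segment and then over $s$ gives $\langle\mathcal G(A)-\mathcal G(A'),E\rangle\ge\|E\|_2^2/5$.

Now let $g_1,\dots,g_d$ be the positive eigenvalues of $G$, and let $\xi_j$ be independent standard normal variables. The function

$$y\mapsto\mathbb E\log\sum_je^{y_j}\xi_j^2-\sum_jg_jy_j$$

is unchanged by adding a constant to all $y_j$. When $\max_jy_j=0$, it is at least $\mathbb E\log\xi_1^2+\sum_jg_j|y_j|$. It therefore attains its minimum, where $g_j=\mathbb E[e^{y_j}\xi_j^2/\sum_le^{y_l}\xi_l^2]$. By $1/x=\frac12\int_0^\infty e^{-sx/2}ds$, these are the eigenvalues of $\mathcal G(A)$ when those of $A$ are proportional to $e^{y_j}$. ∎

*Proof of (i).* Let $C\in\mathcal D_T(A)$, $q\le T$ and $\mathbf P=\operatorname{diag}(P_s,P_t)$. Then

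$$\frac I2\preceq I+\Theta^{1/2}\Sigma(A,C)\Theta^{1/2}=\mathbf P^{-1}\begin{pmatrix}I&Q\\Q^*&I\end{pmatrix}\mathbf P^{-1}. \tag{S1}$$

Hence $\|Q\|\le1-1/(2+2q)$.

Suppose $C$ is trace class. The middle factor on the right of (S1) has determinant $\det(I-Q^*Q)$, and the upper right block of its inverse is $-Q(I-Q^*Q)^{-1}$. Since $\Theta^{1/2}\Sigma_\Theta\Theta^{1/2}=I-(I+\Theta^{1/2}\Sigma\Theta^{1/2})^{-1}$, it follows that

$$w=w_A(s)w_A(t)\phi(Q),\qquad \mathcal A_T(A,C)=\int_{q\le T}[F(\Sigma(A,C))]\,d\nu. \tag{S2}$$

If $Y\sim N(0,\Sigma)$, diagonalizing the covariance of $\Theta^{1/2}Y$ gives

$$\mathbb Ee^{-\langle Y,\Theta Y\rangle/2}=w,\qquad \mathbb E\big[(Y\otimes Y)e^{-\langle Y,\Theta Y\rangle/2}\big]=F(\Sigma).$$

Apply this to $Y=Z_0$ and $Y=(Z_h,Z_0)$, together with the identities

$$\frac1{x^2}=\frac12\int_0^\infty e^{-sx^2/2}ds,\qquad \frac1x=\int_0^\infty\frac{e^{-sx^2/2}}{\sqrt{2\pi s}}ds,\qquad x=\int_0^\infty\frac{1-e^{-sx^2/2}}{\sqrt{2\pi s^3}}ds$$

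for $x>0$. Fubini's theorem and (S2) give the three claims of (i). The same representation gives $\|\mathcal A_T(A,C)\|_2\le1$ on $\mathcal D_\infty(A)$.

*Proof of (ii).* On the convex set of Hilbert–Schmidt $Q$ with $\|Q\|<1$,

$$\psi(Q):=\log\phi(Q)=\sum_{j\ge1}\frac{\operatorname{tr}(Q^*Q)^j}{2j}.$$

Each term is a multiple of a power of a Schatten norm, and is convex. Since $e^x-1-x$ is convex and increasing for $x\ge0$,

$$\phi(Q)-1-\tfrac12\|Q\|_2^2=\{e^{\psi(Q)}-1-\psi(Q)\}+\sum_{j\ge2}\frac{\operatorname{tr}(Q^*Q)^j}{2j}$$

is convex. Consequently $\langle\nabla\phi(Q)-\nabla\phi(Q'),Q-Q'\rangle\ge\|Q-Q'\|_2^2$, where $\nabla\phi(Q)=\phi(Q)Q(I-Q^*Q)^{-1}$.

Let $C,C'\in\mathcal D_T(A)$ and $D=C-C'$. Inserting the last inequality in (3) gives

$$\langle\mathcal A_T(A,C)-\mathcal A_T(A,C'),D\rangle\ge\int_{q\le T}w_A(s)w_A(t)\|P_sDP_t\|_2^2\,d\nu=\langle M_{A,T}DM_{A,T},D\rangle, \tag{S3}$$

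where $M_{A,T}$ is the integral defining $M_A$, stopped at $T$. Moreover

$$M_{A,T}\succeq I\int_0^T\frac{e^{-3s/2}}{\sqrt{2\pi s}}\,ds .$$

The scalar integral equals $3^{-1/2}$ for $T=\infty$, and exceeds $1/2$ for $T\ge1$. This proves (4) and $m_A^2\ge1/3$.

Next let $C$ be a finite linear combination of operators $e\otimes e$, over orthonormal eigenvectors $e$ of $A$ with positive eigenvalues. For small $u$, the integrand of $\mathcal A_\infty(A,uC)/u$ has norm at most $K(st)^{-1/2}(1+s)^{-1}(1+t)^{-1}$. Dominated convergence gives

$$\mathcal A_\infty(A,uC)=uM_ACM_A+o(u), \tag{S4}$$

within a fixed finite-dimensional space of operators. Taking $e$ to be a leading eigenvector shows that $m_A^2$ is optimal.

*Proof of (iii).* The first claim follows from Lemma 1. For finite $T$, the bound on $\|Q\|$ allows differentiation under the integral in (2), giving $\nabla_C\Psi_T=\mathcal A_T$. Integrate this identity along the segment from $C_h$ to $C\in\mathcal D_\infty(C_0)$, let $T\to\infty$, and use (4). The result is

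$$\Psi_\infty(C_0,C)-\Psi_\infty(C_0,C_h)-\langle\Gamma_h,C-C_h\rangle\ge\tfrac16\|C-C_h\|_2^2 .\qquad∎$$

We can now justify Definition 2. Lemma 1 defines $\hat C_0$. By (S3), the objective for $\hat C_h$ is continuous and strongly convex, with modulus $1/4$, on a nonempty closed convex set. So it has a unique minimizer.

Let $\Pi$ project onto the span of the ranges of $G_0$, $G_h$ and $G_h^*$. Multiplying $C$ on either side by $2\Pi-I$ preserves the objective and the constraint. Uniqueness gives $\hat C_h=\Pi\hat C_h\Pi$, so $\hat C_h$ has finite rank.

### A.2 Proof of Theorem 2

Here constants depend only on $\gamma$. We write $A=C_0$ and $C=C_h$, so that $\Sigma\succeq0$ and $\operatorname{tr}(\Omega\Sigma\Omega)\le6$ in both settings.

Five independent draws from the distribution $(\lambda_j)$ are distinct with probability at least $\gamma^4$. The coefficient of $s^5$ in $\det(I+sA)$ is therefore at least $\gamma^4/120$. With the Gaussian representation of $w$, this gives

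$$e^{-q}\le w\le w_A(q)\le K(1+q)^{-5/2}. \tag{S5}$$

Put $N=\Theta^{1/2}\Sigma_\Theta\Theta^{1/2}$, $J=I-\Theta\Sigma_\Theta$ and $\chi=\|\Omega\Sigma_\Theta\Theta\|_2$. We have $0\preceq\Sigma_\Theta\preceq\Sigma$ and $(1+2q)^{-1}I\preceq I-N\preceq I$. Thus $\|\Omega\Sigma_\Theta^{1/2}\|_2^2\le6$ and $\|\Sigma_\Theta^{1/2}\Theta^{1/2}\|\le1$. As $\Omega$ commutes with $\Theta$, it follows for every Hilbert–Schmidt $\Delta$ that

$$\max\{\chi,\|\Omega N\|\}\le\sqrt{6q},\qquad \|\Omega(J^*\Delta J-\Delta)\Omega\|_1\le(2\chi+\chi^2)\|\Delta\|_\Omega. \tag{S6}$$

**Lemma 2.** *Let $\Delta$ be self-adjoint and trace class, with $\operatorname{tr}(\Theta\Delta)=0$ and $q\|\Delta\|_2\le1/2$. Let $w'$ be the value of $w$ at $\Sigma+\Delta$, and put $b=\frac12\langle\Theta\Sigma_\Theta\Theta,\Delta\rangle$. Then*

$$F(\Sigma+\Delta)-F(\Sigma)=w'J^*\Delta J+wb\,\Sigma_\Theta+R,$$

*where*

$$w|b|+|w'-w|\le Kqw^{9/10}\|\Delta\|_2,\qquad \|\Omega R\Omega\|_1\le Kq(1+q)w^{9/10}\|\Delta\|_\Omega^2 .$$

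*Proof.* Let $U=(\Theta^{-1}+\Sigma)^{-1}=J\Theta$ and $U'=(U^{-1}+\Delta)^{-1}$. Then $\|U\|\le q$ and $\|U'\|\le2q$. Since $\Sigma_\Theta=\Theta^{-1}-\Theta^{-1}U\Theta^{-1}$, the resolvent identity yields

$$(\Sigma+\Delta)_\Theta-\Sigma_\Theta=J^*\Delta J-J^*\Delta U'\Delta J .$$

The expansion therefore holds with $R=(w'-w-wb)\Sigma_\Theta-w'J^*\Delta U'\Delta J$.

Put $y=q\|\Delta\|_2$ and $\ell=\log(1/w)$. The trace condition gives $b=-\operatorname{tr}(U\Delta)/2$. Since $|\log(1+x)-x|\le x^2$ for $|x|\le1/2$,

$$w'/w=\det(I+U\Delta)^{-1/2}=e^{b+b'},\qquad |b'|\le y^2/2.$$

The inequality $x/(1+x)\le\log(1+x)$ gives $\|N\|_2^2\le\operatorname{tr}N\le2\ell$, so $|b|\le y\sqrt\ell$. As $(1+\ell)e^{\sqrt\ell}\le Ke^{\ell/10}$, we obtain

$$w|b|+|w'-w|\le Kyw^{9/10},\qquad |w'-w-wb|\le Ky^2w^{9/10}.$$

In particular $w'\le Kw^{9/10}$. The bound on $R$ now follows from $\|\Omega J^*\Omega^{-1}\|\le1+\chi$ and $\|\Omega\Delta U'\Delta\Omega\|_1\le2q\|\Delta\|_\Omega^2$. ∎

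Define the linear map

$$\mathcal L\Delta=\int_{q\le T}w\,[J^*\Delta J+b\Sigma_\Theta]\,d\nu .$$

By (S5), $(1+q)w^{9/10}\le K(1+q)^{-5/4}$ is $\nu$-integrable. Suppose the diagonal blocks of $\Delta$ have trace zero and $T\|\Delta\|_2\le1/2$. Then (S6) and Lemma 2 give

$$\|\mathcal L\Delta\|_\Omega\le K\|\Delta\|_\Omega,\qquad \Big\|\int_{q\le T}[F(\Sigma+\Delta)-F(\Sigma)]d\nu-\mathcal L\Delta\Big\|_\Omega\le KT\|\Delta\|_\Omega^2. \tag{S7}$$

**Lemma 3.** *Let $\Delta=B$ at lag zero, or $\Delta=\Sigma(0,B)$ at lag $h$. Then $\|B\|_\Omega\le K(\|\mathcal L\Delta\|_\Omega+\|B\|_2)$.*

*Proof.* All integrals are over $q\le T$. Block multiplication gives

$$[J^*\Delta J]=(I-N_1)B(I-N_2)+N_3B^*N_3 .$$

At lag zero $N_1=N_2=N$ and $N_3=0$. At lag $h$, $N_1$ and $N_2$ are the diagonal blocks of $N$, and $N_3=[N]$.

Put $z=\|\mathcal L\Delta\|_\Omega+\|B\|_2$ and $H=\int w(I-N_1)B(I-N_2)d\nu$. By (S6) and $|b|\le q\sqrt\ell\|\Delta\|_2$, we have $\|\mathcal L\Delta-H\|_\Omega\le K\|B\|_2$. Hence $\|H\|_\Omega\le Kz$.

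The region $q\le1$ shows that $\int w(I-N_j)d\nu\succeq cI$ for $j=1,2$. The identity

$$\Big\{\int w(I-N_1)d\nu\Big\}B\Omega=H\Omega+\int w(I-N_1)BN_2\Omega\,d\nu$$

and (S6) then give $\|B\Omega\|_2\le Kz$. Symmetrically, $\|\Omega B\|_2\le Kz$. Finally,

$$\Big(\int w\,d\nu\Big)\Omega B\Omega=\Omega H\Omega+\int w\,\Omega(N_1B+BN_2-N_1BN_2)\Omega\,d\nu .$$

By (S6) and the two one-sided bounds, the right side has Hilbert–Schmidt norm at most $Kz$. ∎

*Proof of Theorem 2.* Put $E=\hat C_0-A$, $D=\hat C_h-C$ and $\eta=\delta+T^{-3/2}$. Taking $K_\gamma$ large makes $T\eta$ as small as needed.

We first bound the unweighted errors. Lemma 1 gives $\|E\|_2\le5\delta$, so $C\in\mathcal D_T(\hat C_0)$. The optimality condition for $\hat C_h$ and (S3) yield

$$\tfrac14\|D\|_2^2\le\langle\mathcal A_T(\hat C_0,\hat C_h)-\mathcal A_T(\hat C_0,C),D\rangle\le\langle G_h-\mathcal A_T(\hat C_0,C),D\rangle .$$

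By (S5), $\|\Gamma_h-\mathcal A_T(A,C)\|_2\le KT^{-3/2}$. By (S7) with $\Omega=I$, $\|\mathcal A_T(\hat C_0,C)-\mathcal A_T(A,C)\|_2\le K\delta$. Therefore

$$\|E\|_2+\|D\|_2\le K\eta. \tag{S8}$$

It follows that $\Sigma(\hat C_0,\hat C_h)\succeq-I/(4T)$. So $\hat C_h$ is an interior minimizer, and $\mathcal A_T(\hat C_0,\hat C_h)=G_h$. With $\Delta=E$ at lag zero and $\Delta=\Sigma(E,D)$ at lag $h$, we thus have

$$G_k-\Gamma_k=\int_{q\le T}[F(\Sigma+\Delta)-F(\Sigma)]d\nu-\int_{q>T}[F(\Sigma)]d\nu+\mathbf 1_{\{k=0\}}\int_{q>T}F(\hat C_0)d\nu. \tag{S9}$$

Let $x=\|E\|_\Omega+\|D\|_\Omega$. The second integral in (S9) has weighted norm at most $KT^{-3/2}$. The eigenvalues of $\hat C_0$ beyond the fourth sum to at least $\gamma-4\|E\|\ge\gamma/2$, so (S5) holds for $\hat C_0$ too. As $0\preceq(\hat C_0)_\Theta\preceq\hat C_0$, the third integral has weighted norm at most $KT^{-3/2}(3+x)\le K(\eta+Tx^2)$.

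By (S7), $\|\mathcal L\Delta\|_\Omega\le K(\eta+Tx^2)$ at both lags. Lemma 3 and (S8) give the same bound for $\|E\|_\Omega$. Subtracting $\mathcal L\Sigma(E,0)$ at lag $h$, and using (S7) and Lemma 3 again, gives it for $\|D\|_\Omega$. Hence

$$x\le K_1(\eta+Tx^2), \tag{S10}$$

where we take $K_1$ at least as large as the constant in (S8).

For $u\in[0,1]$, the operator $\Omega_u=\{I+u(\Omega^2-I)\}^{1/2}$ is a weight with $\|\cdot\|_{\Omega_u}\le\|\cdot\|_\Omega$. The corresponding error $x(u)$ is continuous in $u$, satisfies (S10) with the same $\eta$, and has $x(0)\le K_1\eta$. If $4K_1^2T\eta<1$, then (S10) excludes the value $2K_1\eta$. Thus $x(1)<2K_1\eta$. ∎

### A.3 Proofs of Corollary 1 and Theorem 3

Let $f_i=f_i(Z_i,Z_{i+h})$ be square integrable with values in a separable Hilbert space. Applying Assumption 2 to each coordinate gives

$$\mathbb E\Big\|\sum_i(f_i-\mathbb Ef_i)\Big\|^2\le(1+2h+2\tau)\sum_i\mathbb E\|f_i\|^2. \tag{S11}$$

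By (S5), $\mathbb E\|Z_0\|^{-9/2}=c\int_0^\infty s^{5/4}w_A(s)ds\le K$. All moments of $\|\Omega Z_0\|$ are bounded uniformly over weights. Hölder's inequality therefore gives

$$\mathbb E\|\Omega S_0\|^4\le K. \tag{S12}$$

*Proof of Corollary 1.* Use the weight defined by

$$\Omega^2=I+\frac{V^*V}{\mathbb E\|VZ_0\|^2}+\frac{W^*W}{\mathbb E\|WZ_0\|^2}.$$

By (S11) and (S12), $\delta=O_P(n^{-1/2})$. Theorem 2 gives $\|\hat C_k-C_k\|_\Omega=O_P(n^{-1/2})$, which implies (6). ∎

*Proof of Theorem 3(i).* Condition on the scales. Let $X_i'$ be the observed curves, and put $\hat S_i=S(X_i'-\hat\mu)$.

For $x\ne0$, a unit vector $e$ and $r>0$, we claim that

$$\langle S(x)-S(x-re),e\rangle\ge\frac{r}{2(r+\|x\|)}\{1-\langle S(x),e\rangle^2\}. \tag{S13}$$

Let $x^\perp$ be the component of $x$ orthogonal to $e$. The claim is clear if $x^\perp=0$. Otherwise the left side is $\int_0^r\|x^\perp\|^2\|x-ue\|^{-3}du$, and we use $\|x-ue\|\le\|x\|+u$.

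Put $a_i=r/(r+\|X_i\|)$ and $a_i^0=r/(r+\sigma_i)$. Then

$$\frac{a_i^0}{1+\|Z_i\|}\le a_i\le a_i^0(1+\|Z_i\|^{-1}). \tag{S14}$$

Also $\mathbb E\|Z_0^\perp\|^2\ge\gamma$ for every $e$. By the Cauchy–Schwarz inequality,

$$\mathbb E\frac{1-\langle S_0,e\rangle^2}{1+\|Z_0\|}\ge\frac{\gamma^2}{\mathbb E[\|Z_0\|^4(1+\|Z_0\|)]}\ge c.$$

Together with (S14), this gives $\mathbb E[a_i(1-\langle S_i,e\rangle^2)]\ge c_0\mathbb Ea_i$, with $c_0>0$ depending only on $\gamma$.

By (S11) there is $K_0\ge1$, not depending on $r$ or the scales, such that with probability at least $1-\alpha/2$ the averages of $S_i$, $a_i$ and $a_iS_i\otimes S_i$ are all within $K_0n^{-1/2}$ of their means. The function $\bar a(r)=n^{-1}\sum\mathbb Ea_i$ increases continuously from $0$ to $1$. For small $\zeta$ we can therefore choose $r$ with

$$\bar a(r)=5K_0\zeta/c_0 .$$

We work on the event just described, for this $r$.

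Suppose $\|\hat\mu\|>r$, and put $e=S(\hat\mu)$. The convex function $u\mapsto\sum\|X_i'-ue\|$ has a minimizer to the right of $r$, so $\sum\langle S(X_i'-re),e\rangle\ge0$. Restoring the corrupted curves changes this sum by at most $2\epsilon n$. By (S13),

$$\tfrac12\{c_0\bar a(r)-2K_0n^{-1/2}\}\le\frac1n\sum\langle S_i-S(X_i-re),e\rangle\le K_0n^{-1/2}+2\epsilon .$$

This contradicts the choice of $r$. Hence $\|\hat\mu\|\le r$.

Since $\|S(x-u)-S(x)\|\le2\min(1,\|u\|/\|x\|)$, we conclude that

$$\frac1n\sum\|\hat S_i-S_i\|\le2\epsilon+\frac4n\sum a_i\le K\zeta .$$

So corruption and centring together change each $G_k$ by at most $K\zeta$. By (S11), $\delta\le K\zeta$ for $\Omega=I$ with probability at least $1-\alpha$. Theorem 2 applies because $T\zeta=\zeta^{1/5}$, and $T^{-3/2}\le\zeta$. ∎

*Proof of Theorem 3(ii).* Put $p_i=1/\sigma_i$. Rescaling all curves by a common factor does not change their centred directions. By Assumption 4, it suffices to work uniformly over deterministic scales with

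$$n^{-1}\sum p_i=1,\qquad n^{-1}\sum p_i^3\le\Lambda, \tag{S15}$$

for an arbitrary fixed $\Lambda$. By (S14), $\bar a(r)\ge c(r-\Lambda r^2)$. The preceding proof thus gives $\|\hat\mu\|=O_P(n^{-1/2})$.

Let $b_i=1/\|X_i\|$ and $\hat b_i=1/\|X_i-\hat\mu\|$. By (S15), $\max b_i=O_P(n^{1/3})$. By (S11) and $\mathbb E\|Z_0\|^{-1}\ge1$, we have $n^{-1}\sum b_i\ge1-o_P(1)$. With probability tending to one, $b_i\|\hat\mu\|\le1/2$ for all $i$. In that case $\sum\hat S_i=0$, $\frac23b_i\le\hat b_i\le2b_i$, and

$$\hat S_i-S_i=(\hat b_i/b_i-1)S_i-\hat b_i\hat\mu,\qquad |\hat b_i/b_i-1|\le2b_i\|\hat\mu\|. \tag{S16}$$

Summing (S16) and using (S11) and (S12), we get for any deterministic sequence of weights

$$\|\Omega\hat\mu\|\le K\Big\|\frac1n\sum\Omega S_i\Big\|+\frac{K\|\hat\mu\|}n\sum b_i\|\Omega S_i\|=O_P(n^{-1/2}). \tag{S17}$$

Now (S16) gives $\|\Omega(\hat S_i-S_i)\|\le4b_i\|\Omega\hat\mu\|\|\Omega S_i\|$, where $\max_ib_i\|\Omega\hat\mu\|=o_P(1)$. Estimating the centre therefore changes $G_k$, in weighted norm, by at most

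$$\frac{K\|\Omega\hat\mu\|}n\sum(b_i+b_{i+k})\|\Omega S_i\|\|\Omega S_{i+k}\|=O_P(n^{-1/2}).$$

The proof ends as for Corollary 1. ∎

### A.4 Proof of Theorem 4

(i) Let $W=(A+\theta I)^{-1/2}$, $E=\hat C_0-A$ and $D=\hat C_1-C_1$. Since

$$\mathbb E\|WZ_0\|^2=\sum_j\frac{\lambda_j}{\lambda_j+\theta}\le K\theta^{-1/\beta}=Kn\theta^{1+2a},$$

(6) gives $\|EW\|_2+\|DW\|_2=O_P(\theta^{1/2+a})$. Hence $\|WEW\|=O_P(\theta^a)=o_P(1)$. Moreover,

$$\hat\Phi-\Phi=(D-\Phi E-\theta\Phi)W(I+WEW)^{-1}W .$$

The claim follows from $\|WA^{1/2}\|\le1$ and $\theta\|\Phi W\|_2\le\|B\|_2\theta^{1/2+a}$.

(ii) Let $d=\lceil\theta^{-1/\beta}\rceil$, so that $d/n\asymp\theta^{1+2a}$. For $\omega\in\{-1,1\}^d$ and a small constant $\xi>0$, put

$$\Phi_\omega=\frac{\xi}{\sqrt n}\sum_{j=1}^d\omega_j\lambda_{j+1}^{-1/2}\,e_1\otimes e_{j+1}.$$

Take Gaussian innovations with covariance $A-(\xi^2d/n)e_1\otimes e_1$. Since $\Phi_\omega^2=0$, the resulting series is 1-dependent with covariance $A$. Also $\Phi_\omega=BA^a$ with $\|B\|_2^2\le K\xi^2d^{1+\beta(1+2a)}/n\le1$.

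Two such models differ only in the conditional mean of the first score, whose conditional variance is at least $\lambda_1/2$. The Kullback–Leibler divergence between their sample laws is therefore at most $4\xi^2d/\lambda_1$.

The Varshamov–Gilbert bound provides at least $2^{d/8}$ vectors $\omega$ that differ pairwise in at least $d/8$ places. For any two of them, $\|(\Phi_\omega-\Phi_{\omega'})A^{1/2}\|_2^2\ge\xi^2d/(2n)$. By Fano's inequality, any rule for identifying $\omega$ among these has maximal error probability at least

$$1-\frac{4\xi^2d/\lambda_1+\log2}{(d/8)\log2};$$

see Tsybakov (2009, Chapter 2) for both results. This exceeds $1/2$ for small $\xi$ and large $n$. An estimator with loss below $\xi^2d/(8n)$ identifies $\omega$, which proves (ii). ∎

### A.5 Proof of Theorem 5

We first show that the inversion is nearly the identity when no eigenvalue is dominant.

**Lemma 4.** *Consider any sequence of instances of Theorem 2 along which $\lambda_1\to0$, $T\to\infty$, $T\delta\to0$, and $\operatorname{tr}(\Omega G_0\Omega)$ is bounded. For $k\in\{0,h\}$ there are numbers $g_k\to1$ such that*

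$$\|\Omega\{G_k-\Gamma_k-g_k(\hat C_k-C_k)\}\Omega\|_1=o(\delta)+O(T^{-3/2}).$$

*Proof.* Eventually $\gamma\ge1/2$, so the constants of A.2 are absolute and $\|\Delta\|_\Omega\le K\eta$. From $w_{\hat C_0}(s)P_s^2\succeq e^{-3s/2}I$ we get $\hat C_0\preceq3G_0$. The last two integrals in (S9) therefore have weighted trace norm $O(T^{-3/2})$.

Put $g_k=\int_{q\le T}w'd\nu$. By Lemma 2, the first integral in (S9) equals

$$g_k(\hat C_k-C_k)+\int_{q\le T}[w'(J^*\Delta J-\Delta)+wb\Sigma_\Theta+R]\,d\nu .$$

The weighted trace norm of this integrand is at most $K(1+q)^{-5/4}\eta$. For fixed $\Theta$ it is $o(\eta)$, because

$$\chi\le q\sqrt{6\|\Sigma\|},\qquad |b|\le q^2\|\Sigma\|_2\|\Delta\|_2,\qquad \|\Sigma\|_2^2\le4\lambda_1\to0 .$$

Likewise $w'\to e^{-\operatorname{tr}(\Theta\Sigma)/2}$ for fixed $\Theta$. Both claims follow by dominated convergence. ∎

The lemma holds along every sequence, so it applies to random instances with $o_P$ and $O_P$ in place of $o$ and $O$.

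*Proof of Theorem 5.* Assume (S15). Let $W=(A+\theta I)^{-1/2}$ and $\mathcal N=\operatorname{tr}(WAW)$. Infinite rank gives $\mathcal N\to\infty$. Put $L_0=W/\sqrt{\mathcal N}$ and $L=\hat L/\sqrt{\mathcal N}$. Using $L$ in place of $\hat L$ leaves $\check C_k$ unchanged.

With $E=\hat C_0-A$, Theorem 3 gives $\|WEW\|_2\le\|E\|_2/\theta=o_P(1)$. Hence

$$L^2=L_0(I+\Xi)L_0,\qquad \Xi=(I+WEW)^{-1}-I,\qquad \|\Xi\|_2=o_P(1).$$

The covariance of $L_0Z_0$ has trace one and norm at most $1/\mathcal N$. So $\|L_0Z_0\|\to1$ in probability, and concavity of the logarithm gives $\mathbb Ee^{-s\|L_0Z_0\|^2/2}\le(1+s/\mathcal N)^{-\mathcal N/2}$. Each negative moment of $\|L_0Z_0\|$ is therefore bounded for large $n$.

Use the weight $\Omega=(I+L_0^2)^{1/2}$ and the inner product norm $|B|^2=\|B\|_\Omega^2+(\operatorname{tr}B)^2$. Note that $|x\otimes y|\le\sqrt2\|\Omega x\|\|\Omega y\|$. Define

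$$S_L(x)=x/\|Lx\|,\qquad f_L(x,y)=S_L(x)\otimes S_L(y).$$

Write $\mathsf P_nf=n^{-1}\sum_{i\le n-k}f(Z_{i+k},Z_i)$, and let $\mathsf Pf$ be the expectation of $f(Z_k,Z_0)$ with $f$ held fixed. We claim that, in the norm $|\cdot|$,

$$H_k:=\frac1n\sum_{i=1}^{n-k}f_L(X_{i+k}-\hat\mu,X_i-\hat\mu)-\mathsf Pf_L=\bar C_k-C_k+o_P(n^{-1/2}). \tag{S18}$$

*Removing the centre.* Put

$$Y_i=S_{L_0}(Z_i),\quad U_i=L_0Y_i,\quad v_i=\|\Omega Y_i\|\ge1,\quad c_i=p_i/\|L_0Z_i\|,\quad m=\|\Omega\hat\mu\| .$$

Each moment of $v_i$ is bounded for large $n$. By (S15) and (S17), $m=O_P(n^{-1/2})$ and $m\max c_i=o_P(1)$.

When $\|\Xi\|\le1/2$, the second derivative of $\Omega S_L$ at $x$ in direction $u$ has norm at most $K\|\Omega x\|\|\Omega u\|^2/\|L_0x\|^3$. Expand $S_L(Z_i-p_i\hat\mu)$ to first order, and replace $L$ by $L_0$ in the linear term. This gives

$$S_L(X_i-\hat\mu)=S_L(Z_i)+d_i+r_i,\qquad d_i=-c_i\{\hat\mu-\langle U_i,L_0\hat\mu\rangle Y_i\},$$

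with $\|\Omega r_i\|\le Kv_i(c_im\|\Xi\|+c_i^2m^2)$. Also $\|\Omega d_i\|\le2v_ic_im$ and $\|\Omega(S_L(Z_i)-Y_i)\|\le Kv_i\|\Xi\|$. The average in (S18) therefore equals

$$\mathsf P_nf_L+\frac1n\sum_i(d_{i+k}\otimes Y_i+Y_{i+k}\otimes d_i)+O_P(m\|\Xi\|+m^2).$$

The middle term is bounded by $Km$ times the sum of the norms of the averages of

$$c_j\Omega Y_l\quad\text{and}\quad c_jU_j\otimes(Y_{i+k}\otimes Y_i),\qquad (j,l)\in\{(i,i+k),(i+k,i)\}.$$

Here the last tensor factor carries the norm $|\cdot|$. These variables are odd functions of $(Z_i,Z_{i+k})$, so they have mean zero. By (S11) their averages are $O_P(n^{-1/2})$. Thus $H_k=(\mathsf P_n-\mathsf P)f_L+o_P(n^{-1/2})$.

*Replacing $L$ by $L_0$.* With $u=S(L_0x)$ and $v=S(L_0y)$, the binomial series gives

$$f_L(x,y)=f_{L_0}(x,y)\sum_{j,l\ge0}\binom{-1/2}{j}\binom{-1/2}{l}\big\langle\Xi^{\otimes(j+l)},\,u^{\otimes2j}\otimes v^{\otimes2l}\big\rangle .$$

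The binomial coefficients have modulus at most one. So on the event $\|\Xi\|_2\le\xi\le1/2$,

$$|(\mathsf P_n-\mathsf P)(f_L-f_{L_0})|\le\sum_{j+l\ge1}\xi^{j+l}\big\|(\mathsf P_n-\mathsf P)(f_{L_0}\otimes u^{\otimes2j}\otimes v^{\otimes2l})\big\|,$$

with norms taken in Hilbert tensor products. The right side does not involve $\Xi$. Since $u$ and $v$ are unit vectors, (S11) bounds its expectation by $K\xi n^{-1/2}$. As $\xi$ is arbitrary, $H_k=(\mathsf P_n-\mathsf P)f_{L_0}+o_P(n^{-1/2})$.

*Removing the normalization.* The moment bounds and $\|L_0Z_0\|\to1$ imply $\mathbb E|f_{L_0}(Z_k,Z_0)-Z_k\otimes Z_0|^2\to0$. Another use of (S11) proves (S18). It also gives $|\bar C_k-C_k|=O_P(n^{-1/2})$.

*Inverting.* Put $\kappa=\operatorname{tr}(LAL)=1+\langle\Xi,L_0AL_0\rangle=1+o_P(1)$. We apply the deterministic Lemma 4, with $L$ held fixed, to the Gaussian law with autocovariances $\kappa^{-1}LC_kL$. Its largest eigenvalue is $O_P(1/\mathcal N)$, and the errors $G_k-\Gamma_k$ of its inputs are exactly $LH_kL$.

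The operator $\Omega_L=(I+L^{-2})^{1/2}$ is a weight for this law once $\kappa\ge1/2$. When $\|\Xi\|\le1$, we have $\|LH_kL\|_{\Omega_L}\le2\|H_k\|_\Omega=O_P(n^{-1/2})$. The weighted trace of the lag zero input is $1+\operatorname{tr}H_0+\operatorname{tr}\mathsf Pf_L=O_P(1)$. Since $T^{-3/2}=n^{-3/5}$ and $\|L^{-1}\Omega_L^{-1}\|\le1$, Lemma 4 gives

$$\|H_k-g_k(L^{-1}\hat C_k^LL^{-1}-\kappa^{-1}C_k)\|_1=o_P(n^{-1/2}),\qquad g_k=1+o_P(1).$$

Combining this with (S18) yields

$$\kappa L^{-1}\hat C_k^LL^{-1}=\bar C_k+o_P(n^{-1/2}),$$

both in Hilbert–Schmidt norm and after taking traces. Dividing by the trace at lag zero completes the proof. ∎

## References

Boente, G., Rodriguez, D. and Sued, M. (2019). The spatial sign covariance operator: asymptotic results and applications. *J. Multivariate Anal.* 170, 115–128.

Boente, G., Salibián Barrera, M. and Tyler, D. E. (2014). A characterization of elliptical distributions and some optimality properties of principal components for functional data. *J. Multivariate Anal.* 131, 254–264.

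Bosq, D. (2000). *Linear Processes in Function Spaces.* Springer.

Briët, J., de Oliveira Filho, F. M. and Vallentin, F. (2014). Grothendieck inequalities for semidefinite programs with rank constraint. *Theory Comput.* 10, 77–105.

Caponnetto, A. and De Vito, E. (2007). Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.* 7, 331–368.

Chen, Y., Wiesel, A. and Hero, A. O. (2011). Robust shrinkage estimation of high-dimensional covariance matrices. *IEEE Trans. Signal Process.* 59, 4097–4107.

Dürre, A., Fried, R. and Vogel, D. (2017). The spatial sign covariance matrix and its application for robust correlation estimation. arXiv:1606.02274.

Dürre, A., Tyler, D. E. and Vogel, D. (2016). On the eigenvalues of the spatial sign covariance matrix in more than two dimensions. *Statist. Probab. Lett.* 111, 80–85.

Elmerraji, J., Spall, J. C. and Díaz, M. (2026). High-dimensional regularization of the spatial sign covariance matrix for robust shape estimation. arXiv:2610.02633.

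Gervini, D. (2008). Robust functional estimation using the median and spherical principal components. *Biometrika* 95, 587–600.

Hu, Y. (1997). Itô–Wiener chaos expansion with exact residual and correlation, variance inequalities. *J. Theoret. Probab.* 10, 835–848.

Ilmonen, P., Nordhausen, K., Oja, H. and Theis, F. (2015). An affine equivariant robust second-order BSS method. In *Latent Variable Analysis and Signal Separation.* Springer.

Kokoszka, P. and Reimherr, M. (2017). *Introduction to Functional Data Analysis.* CRC Press.

López-Oriona, Á., Sun, Y. and Shang, H. L. (2026). White noise testing for functional time series via functional quantile autocorrelation. arXiv:2601.09371.

Mas, A. and Roche, A. (2026). Minimax prediction in the functional autoregressive model. arXiv:2607.04823.

Mestre, G., Portela, J., Rice, G., Muñoz San Roque, A. and Alonso, E. (2021). Functional time series model identification and diagnosis by means of auto- and partial autocorrelation analysis. *Comput. Statist. Data Anal.* 155, 107108.

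Price, R. (1958). A useful theorem for nonlinear devices having Gaussian inputs. *IRE Trans. Inform. Theory* 4, 69–72.

Sheppard, W. F. (1899). On the application of the theory of error to cases of normal distribution and normal correlation. *Phil. Trans. R. Soc. A* 192, 101–167.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

Tyler, D. E. (1987). A distribution-free M-estimator of multivariate scatter. *Ann. Statist.* 15, 234–251.

Van Vleck, J. H. and Middleton, D. (1966). The spectrum of clipped noise. *Proc. IEEE* 54, 2–19.

Voigtlaender, F. (2021). A general version of Price's theorem. arXiv:1710.03576.

Yang, G., Pennington, J., Rao, V., Sohl-Dickstein, J. and Schoenholz, S. S. (2019). A mean field theory of batch normalization. arXiv:1902.08129.

Yeh, C.-K., Rice, G. and Dubin, J. A. (2023). Functional spherical autocorrelation: a robust estimate of the autocorrelation of a functional time series. *Electron. J. Stat.* 17; arXiv:2207.05806.
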